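# Identifying Discrete Choice Demand with Sparse Shocks from Finitely Many Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse demand shocks can replace instruments when market shares are known exactly. We ask how many consumers per market this requires when only sales counts are observed. Each market has $J$ products, a common shock, and at most $K$ product deviations, all of which may depend arbitrarily on prices. In simple logit demand, shock-free moment conditions exist exactly when the number of consumers reaches a Turán number, equal to $K+1$ if $J\ge 2K+2$. With finitely supported and sufficiently varied characteristics, this is also the threshold for generic identification, and GMM then attains the parametric rate. Under a spark condition, $2K+1$ consumers are necessary and sufficient for identification at every shock distribution. With a normal random coefficient on price and generic prices, no market size yields a moment condition. If characteristics are also finitely supported and the common shock is continuous, preferences are only set identified. For bounded shocks, that set approaches its exact-share limit at least exponentially fast in market size.

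**Keywords:** Demand Estimation, Sparsity, Incidental Parameters, Moment Conditions

**JEL Codes:** C14, C25, L00, D1

## 1 Introduction

Demand estimation following Berry, Levinsohn, and Pakes (1995, BLP) usually relies on excluded instruments. Lu and Shimizu (2025) propose to rely on sparsity instead: within a market, all but a few products share the same unobserved shock. They prove identification under a spark condition, globally for simple logit and locally for random coefficients.

Their identification theorems take choice probabilities as known. Their estimator uses multinomial sales counts from finitely many consumers. The difference matters because sparsity is a statement about exact ties, and sampling noise breaks ties. Adding markets does not remove this noise, since each market brings new shocks at new, unknown locations. This paper asks whether sparsity retains any identifying power when the number of consumers $N$ is fixed and only the number of markets $T$ grows.

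A small example shows that it can. Take simple logit demand with four products, at most one of which deviates from the common shock. Let $q_j$ be sales and $a_j=\exp(X_j^\top\beta)$. One of the pairs $\{1,2\}$ and $\{3,4\}$ contains no deviation, and it follows that

$$
\mathbb E\left[\Big(\frac{q_1}{a_1}-\frac{q_2}{a_2}\Big)\Big(\frac{q_3}{a_3}-\frac{q_4}{a_4}\Big)\,\Big|\,X\right]=0. \tag{1}
$$

This equation is exact with two consumers. It allows zero sales and any pricing rule, and it does not require finding the deviating product.

We establish three results for markets with $J$ products and at most $K$ deviations.

First, we find all moment conditions of this kind in simple logit demand. They exist if and only if $N\ge\tau(J,K)$, the smallest number of edges in a graph on the products such that every set of $J-K$ products contains an edge. Suppose characteristics have finite support and vary sufficiently. Then almost every data distribution identifies $\beta$ when $N\ge\tau$, and almost none does when $N<\tau$. This holds for every $K\le J-2$, so most products may carry deviations.

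Second, we find the exact cost of ruling out the exceptional distributions. Two logit coefficient vectors can be told apart under all sparse shock distributions if and only if two conditions hold. With positive probability, their mean utilities must differ on at least $2K+1$ *products* after any common shift. There must also be at least $2K+1$ *consumers*. With $2K$ consumers, any two coefficient vectors can be made observationally equivalent, however many products there are. Table 1 illustrates both thresholds.

**Table 1: Consumers per Market Needed in Simple Logit Demand**

| $(J,K)$ | (5,1) | (5,2) | (5,3) | (15,6) | (15,7) | (15,10) | (15,13) |
|---|---|---|---|---|---|---|---|
| Almost every data distribution | 2 | 4 | 10 | 7 | 9 | 21 | 105 |
| Every shock distribution | 3 | – | – | 13 | – | – | – |

*Notes:* The rows apply Theorems 1(ii) and 2 under their conditions on characteristics. A dash means that no market size suffices. The pairs (5,2) and (15,6) are the dimensions of the sparse Monte Carlo designs in Lu and Shimizu (2025).

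Third, normal random coefficients change the answer. For generic prices, the $J$ shares are algebraically independent functions of the common shock, so no moment condition exists for any $N$. With finitely supported characteristics and a continuous common shock, point identification then fails at every market size. If the true shocks are also bounded, the loss relative to exact shares is exponentially small in $N$.

Section 2 sets up the model and constructs the moment conditions. Section 3 states the identification results and discusses price endogeneity. Section 4 concludes.

### 1.1 Related Literature

The closest paper is Lu and Shimizu (2025), whose exact-share results build on Donoho and Elad (2003). Sampling error in shares is studied by Berry, Linton, and Pakes (2004), Freyberger (2015), Gandhi, Lu, and Shi (2023), and Chen and Nesheim (2026). Those papers use instruments and let market size grow. We use no excluded instruments and hold market size fixed.

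Our moment conditions are instances of functional differencing (Bonhomme, 2012). Dobronyi, Gu, and Kim (2021) and Dano, Honoré, and Weidner (2026) study such restrictions in dynamic panel logit models. For $K=0$, ours reduce to the quasi-differences of Chamberlain (1992) and Wooldridge (1997). The new feature is that the locations of the incidental parameters are unknown and vary across markets. Our negative result is modeled on Chamberlain (2010), and we use his device of perturbing the mixing distribution. Chernozhukov et al. (2013) obtain exponentially shrinking bounds for average effects in panel logit models.

Several tools come from elsewhere. Multiplying restrictions when only some are valid appears in Vidal, Ma, and Sastry (2005) and Sun, Liu, and Tchetgen Tchetgen (2023). Theorem 1(i) applies an algebraic theorem of Li and Li (1981). The determinants in Appendix A.3 are those of rational interpolation and Welch–Berlekamp (1986) decoding. Appendix A.4 adapts Bender's (1975) method for rapidly growing power series. Finally, Vandermeulen and Scott (2015) show that $2m-1$ draws per group identify a mixture of $m$ components. That bound does not apply here, because the shock distribution can have infinite support and need not itself be identified.

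## 2 Model and Moment Conditions

### 2.1 Demand Model

Markets $t=1,\dots,T$ are i.i.d., and we drop the market subscript. Each has $J\ge2$ inside products, an outside option, and $N\ge1$ consumers. Characteristics, including price, form a matrix $X\in\mathbb R^{J\times d}$. Choice probabilities are

$$
s_j=\sigma_j(X,\xi,\theta)=\mathbb E_v\left[\frac{\exp\{X_j^\top(\beta+Rv)+\xi_j\}}{1+\sum_{k=1}^J\exp\{X_k^\top(\beta+Rv)+\xi_k\}}\right],
\qquad v\sim\mathcal N(0,I_d),
$$

with $s_0=1-\sum_{j\ge1}s_j$ and $R$ diagonal. In *simple logit*, $R=0$ and $\theta=\beta$. In the *random-coefficients model*, a fixed nonempty set of diagonal entries of $R$ is positive, the others are zero, and $\theta$ collects $\beta$ and the positive entries. The true value is $\theta_0$.

We observe $X$ and counts $q=(q_0,\dots,q_J)$, where $q\mid X,\xi\sim\text{Multinomial}(N,s)$.

### 2.2 Sparse Demand Shocks

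For a known bound $0\le K\le J-2$, the shocks lie in

$$
\Xi_K=\{\bar\xi\mathbf 1+\eta:\ \bar\xi\in\mathbb R,\ \|\eta\|_0\le K\},
$$

where $\|\cdot\|_0$ counts nonzero entries. A *shock distribution* is any conditional distribution of $\xi$ on $\Xi_K$ given $X$.

The identified set $\Theta_N$ contains each $\theta$ that reproduces the distribution of $(q,X)$ under some shock distribution. Define $\Theta_\infty$ in the same way using $(s,X)$, so that $\Theta_\infty\subseteq\Theta_N$. Let $\xi(s,x,\theta)$ be the unique demand inverse (Berry, 1994). Then $\theta\in\Theta_\infty$ if and only if $\xi(s,X,\theta)\in\Xi_K$ almost surely.

### 2.3 Shock-Free Moment Conditions

A function $\psi(q)$ is a *moment function* at $(x,\theta)$ if its expectation under $\sigma(x,\xi,\theta)$ is zero for every $\xi\in\Xi_K$. Writing $(n)_k=n(n-1)\cdots(n-k+1)$, we have

$$
\mathbb E\Big[\prod_{j=1}^J(q_j)_{\alpha_j}\,\Big|\,s\Big]=(N)_{|\alpha|}\prod_{j=1}^J s_j^{\alpha_j}. \tag{2}
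$$

By (2) and a dimension count, $\psi\mapsto\mathbb E[\psi(q)\mid s]$ is a linear bijection onto the polynomials in $(s_1,\dots,s_J)$ of degree at most $N$. The data therefore reveal exactly the conditional moments of $s$ up to order $N$. Moment functions correspond to polynomials that vanish on all sparse share vectors.

In simple logit, define $y_j(s,x,\beta)=s_j\exp(-x_j^\top\beta)$. At the true coefficient $y_j=s_0e^{\xi_j}$, so at least $J-K$ coordinates of $y$ are equal. Let $\mathcal G$ be the set of partitions of the products into $J-K-1$ blocks whose sizes differ by at most one. For $G\in\mathcal G$, put

$$
P_G(y)=\prod_{B\in G}\ \prod_{\substack{j,k\in B\\ j<k}}(y_j-y_k),
\qquad
\tau=\tau(J,K)=\sum_{B\in G}\binom{|B|}{2}.
$$

Two of the tied products must share a block, so $P_G(y)=0$. By Turán's theorem, the degree $\tau$ is the edge count described in the introduction. For $N\ge\tau$, let $\psi_G(q,x,\beta)$ be the unbiased estimator of $P_G(y(s,x,\beta))$ given by (2).

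If $J\ge2K+2$, each partition consists of $K+1$ pairs and possibly some singletons. Then $\tau=K+1$ and

$$
\psi_G(q,x,\beta)=\frac1{(N)_{K+1}}\prod_{\{j<k\}\in G}\big(q_je^{-x_j^\top\beta}-q_ke^{-x_k^\top\beta}\big), \tag{3}
$$

which generalizes (1).

## 3 Identification and Price Endogeneity

### 3.1 Identification with finitely many consumers

**Simple logit.** We first ask when identification is typical. If $X$ has finite support, the arrays $(\Pr(q\mid x))_{q,x}$ that the model can generate at $\beta_0$ form a finite-dimensional convex set. "Almost every data distribution" refers to Lebesgue measure on the affine hull of this set.

**Theorem 1 (Moment conditions and generic identification).** *Consider simple logit demand.*

*(i) At any $(x,\beta)$, a nonzero moment function exists if and only if $N\ge\tau$. The moment functions are exactly the unbiased estimators of $\sum_G h_G(s)P_G(y(s,x,\beta))$, where the $h_G$ are polynomials of degree at most $N-\tau$.*

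*(ii) Suppose $X$ has finite support and, for each $h\ne0$, the vector $xh$ is nonconstant at $d+1$ or more support points $x$. The following hold for almost every data distribution.*

- *If $N<\tau$, then $\Theta_N$ contains a neighborhood of $\beta_0$.*
- *If $N\ge\tau$, then $\Theta_N=\{\beta_0\}$, and GMM based on all the moments $1\{X=x\}\psi_G(q,x,\beta)$ is $\sqrt T$-consistent and asymptotically normal. Here GMM uses a fixed positive definite weight matrix and a compact parameter set with $\beta_0$ in its interior.*

*(iii) If $N\ge2\tau$, then $\Theta_N=\Theta_\infty$ for every distribution of $X$ and every shock distribution.*

**Remark 1.** Generic identification does not end when half of the products carry deviations. Beyond that point the required market size grows faster than $K+1$, reaching $\binom J2$ when only two products are tied. Part (iii) says that a finite market gives the same identified set as exact shares.

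Part (ii) leaves out a null set of data distributions. Since shocks and prices are jointly determined, one may want a guarantee with no exceptions. For $z\in\mathbb R^J$, let $w(z)=\min_c\|z-c\mathbf 1\|_0$.

**Theorem 2 (Identification at every shock distribution).** *Consider simple logit demand. Fix any distribution of $X$ and any $\beta\ne\tilde\beta$. These coefficients generate different distributions of $(q,X)$ for every pair of shock distributions if and only if both of the following hold:*

$$
\text{(a)}\quad \Pr\big\{w(X(\beta-\tilde\beta))\ge2K+1\big\}>0,
\qquad\qquad
\text{(b)}\quad N\ge2K+1.
$$

**Remark 2.** With the market intercept included, the condition of Lu and Shimizu (2025, Theorem 1) is $\mathrm{spark}([\mathbf 1\ X\ I])>d+1+2K$. The spark is the smallest support size of a nonzero null vector. Applying the condition to $(-c,\,h,\,c\mathbf 1-Xh)$ gives $w(Xh)\ge2K+1$ for all $h\neq0$. Thus, if their condition holds with positive probability, $2K+1$ consumers always identify $\beta_0$, and $2K$ do not.

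**Remark 3.** For intuition about (b), take $K=1$, $a_j=e^{x_j^\top\beta}$, and $b_j=e^{x_j^\top\tilde\beta}$. Suppose one promoted product takes nearly all inside sales, and it is selected with probabilities proportional to $b$. The rare other purchases follow $a$. Two consumers then buy distinct products $j$ and $k$ with probability roughly proportional to $a_jb_k+a_kb_j$. This expression is symmetric in tastes and promotion. A third consumer helps reveal which product was promoted. The proof gives exact equivalence for every $K\geq 1$.

**Random coefficients model.** The logit results use polynomial relations among shares. Normal taste heterogeneity generically removes all of them. Let $\Omega=xR^2x^\top$ be the covariance matrix of the random part of utility.

Call $x$ *regular* at $\theta$ if a single product $*$ maximizes $\Omega_{jj}$ and the $J$ ratios $\Omega_{j*}/\Omega_{**}$ are distinct modulo one. If only price has a random coefficient, every vector of distinct positive prices is regular. If price is one of several such characteristics, Lebesgue-almost every price vector is regular, because each failure solves one of countably many nontrivial polynomial equations.

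**Theorem 3 (Normal random coefficients).** *Consider the random-coefficients model with any $N\ge1$ and any $0\le K\le J-2$.*

*(i) If $x$ is regular at $\theta$, the only moment function at $(x,\theta)$ is zero.*

*Suppose further that $X$ is almost surely regular at $\theta_0$, and that $\bar\xi$ has a nonatomic distribution given $(X,\eta)$.*

*(ii) If $X$ has finite support, then $\Theta_N$ contains a neighborhood of $\theta_0$.*

*(iii) If $\mathbb E\|X\|^2<\infty$, then for every direction $h$ there are shock distributions and parameters $\theta_0+\epsilon_Th$, with $\epsilon_T\to0$ and $\sqrt T\epsilon_T\to\infty$, whose distributions of $T$ markets approach the true one in total variation.*

Under (ii), no estimator is consistent throughout the model at fixed $N$. Under (iii), none is $\sqrt T$-consistent locally uniformly. Both conclusions apply to Bayesian estimators with any prior.

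**Remark 4.** Part (i) fails for finitely many taste types. With $M$ types and a given active set, shares are rational functions of $K+1$ variables, with numerators and a common denominator of degree at most $M$. Vanishing on all sparse shares imposes at most $\binom JK\binom{NM+K+1}{K+1}$ linear conditions on $\binom{N+J}{J}$ coefficients. Since $K+1<J$, nonzero solutions exist for large $N$.

The next result bounds what is lost.

**Theorem 4 (Size of the identified set).** *Consider the random-coefficients model. Suppose $X$ has finite support and the true shocks are bounded. Let $\mathcal B$ be a compact box of parameters with $\theta_0$ in its interior. There are constants $C,c>0$, independent of $N$, such that every point of $\Theta_N\cap\mathcal B$ lies within $Ce^{-cN}$ of $\Theta_\infty\cap\mathcal B$.*

The alternative shock distributions that define $\Theta_N$ need not be bounded. If exact shares identify $\theta_0$ in $\mathcal B$ and the assumptions of Theorems 3 and 4 both hold, then $\Theta_N\cap\mathcal B$ always has nonempty interior and has exponentially small diameter. We do not claim that this rate is sharp.

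Appendix A proves Theorems 1–4.

### 3.2 Comparison with BLP and Price Endogeneity

BLP moment conditions average the shock against an instrument, so the instrument must be orthogonal to the shock. The functions $\psi_G$ have mean zero conditional on both $X$ and $\xi$. Any function of $X$, including price, can therefore multiply them, subject to integrability. Firms may observe all shocks when setting prices, and may choose which products to promote.

The identifying variation comes from pairs of products without deviations. Their shocks are equal, so their relative choice probabilities reflect only observed characteristics. Multiplying across pairs uses this variation without locating the pair.

This robustness has a cost in precision. The function (3) is zero in any market where fewer than $K+1$ distinct products sell, and products of many counts can be noisy. Our thresholds describe when information exists, and they do not imply accurate estimates at moderate $T$.

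## 4 Conclusion

Sparsity keeps its identifying power in finite markets when demand is simple logit. Under the stated conditions on characteristics, a Turán number of consumers is the threshold for generic identification, and $2K+1$ is the threshold for identification at every shock distribution. The resulting moment conditions require no demand inversion, variable selection, or excluded instruments. With normal random coefficients and regular characteristics, such conditions do not exist at any market size. For finitely supported characteristics and bounded shocks, however, the identified set approaches its exact-share limit exponentially fast.

# Appendix

## A Identification Proofs

The positive results construct polynomials whose expectations the data reveal. The negative results show that no suitable polynomial exists.

A *form* is a homogeneous polynomial. It is *multilinear* if no variable has an exponent above one. For an index set $A$, write $y^A=\prod_{j\in A}y_j$, and let $\mathbb R^A$ be the space of vectors supported in $A$.

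### A.1 Reweighting the shock distribution

Let $\pi_\theta=\pi(x,\xi,\theta)$ be the vector of probabilities of all values of $q$. Put $\Gamma_\theta(x)=\mathbb E[\pi_\theta\pi_\theta^\top\mid X=x]$, where the expectation uses the true shock distribution.

**Lemma 1.** *In either model, if $\Gamma_{\theta_0}(X)$ is almost surely nonsingular, then statements (ii) and (iii) of Theorem 3 hold.*

*Proof.* Define $\lambda=\Gamma_\theta(x)^{-1}\mathbb E[\pi_{\theta_0}-\pi_\theta\mid x]$ when the inverse exists. Call $x$ *good* for $\theta$ if it exists and $\|\lambda\|_\infty<1$. By continuity, almost every $x$ is good for all $\theta$ sufficiently near $\theta_0$.

At a good $x$, reweight the shock distribution by $1+\pi_\theta^\top\lambda>0$. Then

$$
\mathbb E[\pi_\theta(1+\pi_\theta^\top\lambda)\mid x]=\mathbb E[\pi_{\theta_0}\mid x].
$$

Summing the coordinates shows that the weights have mean one. The new shock distribution and $\theta$ therefore reproduce the data at $x$. If the support is finite, one neighborhood of $\theta_0$ works for all $x$. This proves (ii).

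For (iii), set $\theta=\theta_0+\epsilon h$. Reweight at good $x$ and leave the shock distribution unchanged elsewhere. For a given taste draw $v$, each utility changes by at most $C\epsilon\|x\|(1+\|v\|)$, and the square roots of logit probabilities are Lipschitz in utilities. Squared Hellinger distance is jointly convex and is subadditive over independent draws. Its value conditional on $x$ is thus at most $C'\epsilon^2\|x\|^2$, and it is zero at good $x$. By dominated convergence, the squared distance for one market satisfies

$$
H^2(\epsilon)\le C'\epsilon^2\,\mathbb E\big[\|X\|^2\,1\{X\text{ is not good}\}\big]=o(\epsilon^2).
$$

If $\sqrt T\epsilon_T\to\infty$ slowly enough, then $TH^2(\epsilon_T)\to0$. This gives convergence in total variation for $T$ markets. $\square$

### A.2 Proof of Theorem 1 (moment conditions and generic identification)

We use the following theorem of Li and Li (1981); see also Ren and Yanagawa (2023, Corollary 2.7). *The real polynomials in $y_1,\dots,y_J$ that vanish whenever some $J-K$ coordinates are equal form the ideal generated by $\{P_G:G\in\mathcal G\}$.*

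We also need the common zero set:

$$
\sum_{G\in\mathcal G}P_G(y)^2=0\iff\text{at least }J-K\text{ coordinates of }y\text{ are equal}. \tag{4}
$$

One direction is the pigeonhole principle. For the other, suppose no value occurs more than $J-K-1$ times. Sort the coordinates and deal them cyclically into $J-K-1$ blocks. Equal values land in different blocks, so this partition has $P_G(y)\ne0$.

**Part (i).** In the coordinates $y$, sparse shares fill a nonempty relatively open part of each subspace on which $J-K$ given coordinates are equal. A polynomial therefore vanishes on sparse shares exactly when it belongs to the ideal above. The generators are forms of degree $\tau$, so members of degree at most $N$ can be written with multipliers of degree at most $N-\tau$. Now apply (2).

**Part (iii).** Let $\beta\in\Theta_N$. The polynomial $\sum_GP_G(y(s,x,\beta))^2$ has degree $2\tau\le N$. Its conditional mean is zero under the alternative and hence under the truth. By (4), $\xi(s,X,\beta)\in\Xi_K$ almost surely, so $\beta\in\Theta_\infty$.

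**Part (ii).** Let $C_x$ be the convex hull of $\{\pi(x,\xi,\beta_0):\xi\in\Xi_K\}$, and let $L_x$ be its linear span. The possible data distributions form $\prod_xC_x$.

*The case $N<\tau$.* By (i), $L_x$ is the whole space, so it has a basis of vectors $\pi(x,\xi,\beta_0)$. Almost every point of $C_x$ is in its relative interior. Such a point is a strict convex combination of the average of this basis and another point of $C_x$. It is therefore generated by a shock distribution with nonsingular $\Gamma_{\beta_0}(x)$, and Lemma 1 applies.

*The case $N\ge\tau$.* For $u\in L_x$, define $g_{x,G}(u,\beta)=\sum_qu_q\psi_G(q,x,\beta)$. We claim that if $xh$ is nonconstant, then for some $G$ both linear functionals

$$
g_{x,G}(\cdot,\beta_0+h)\qquad\text{and}\qquad h^\top\partial_\beta g_{x,G}(\cdot,\beta_0) \tag{5}
$$

are nonzero on $L_x$.

Choose $j,k$ with $(x_j-x_k)^\top h\ne0$, and choose $G$ with $j,k$ in one block. Set $\eta=0$ for $j$, $k$, and one product from each of the other $J-K-2$ blocks. The remaining $K$ deviations are free. At the resulting shares,

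$$
y_l(s,x,\beta)=s_0\exp\{\xi_l-x_l^\top(\beta-\beta_0)\}.
$$

Every factor of $P_G$ except the one for $\{j,k\}$ involves a free deviation. Generic deviations make all those factors nonzero at both $\beta_0$ and $\beta_0+h$. The remaining factor is nonzero at $\beta_0+h$. At $\beta_0$ it vanishes with nonzero derivative in direction $h$. This proves the claim.

Let $L=\prod_xL_x$. Fix $d+1$ distinct support points and one partition for each. Let $U$ be the open set of $h\ne0$ at which the first functional in (5) is nonzero for all $d+1$ choices. By the claim and the assumption on $X$, finitely many such sets cover $\mathbb R^d\setminus\{0\}$.

On $L\times U$, the $d+1$ equations $g_{x,G}(u_x,\beta_0+h)=0$ have independent gradients, because they involve different components $u_x$. Their solutions form a manifold of dimension $\dim L-1$, whose projection to $L$ is null. The same argument applies to the second functional in (5). These exceptional sets are invariant under rescaling each $u_x$. By Fubini's theorem they are also null in the affine hull of $\prod_xC_x$, which is $\{u\in L:\sum_qu_{x,q}=1\text{ for all }x\}$.

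Outside these sets, the population moments vanish only at $\beta_0$ and their Jacobian has full column rank. The moment functions are smooth and $(q,X)$ takes finitely many values. Consistency and asymptotic normality follow from the standard GMM theorems (Newey and McFadden, 1994, Theorems 2.6 and 3.4). $\square$

### A.3 Proof of Theorem 2 (every shock distribution)

Fix $x$, and put $a_j=e^{x_j^\top\beta}$ and $b_j=e^{x_j^\top\tilde\beta}$. Define

$$
Z_k=\{e\in\mathbb R^J:\|e\|_0\le k\},
\qquad
V_a=\{\gamma a+e\in(0,\infty)^J:\ \gamma>0,\ e\in Z_K\},
$$

and define $V_b$ likewise. The sparse share vectors under $\beta$ are exactly the points of $V_a$ whose coordinates sum to less than one.

**Lemma 2.** *Let $(a_i,b_i)$, $i\in I$, be finitely many nonzero vectors in $\mathbb R^2$, and let $A\subseteq I$ have $n$ elements. Suppose no line through the origin contains more than $|I|-2n$ of the vectors. Then there is a multilinear form $F$ of degree $n$ in $(y_i)_{i\in I}$ that has a nonzero coefficient on $y^A$ and is unchanged when any linear combination of $(a_i)$ and $(b_i)$ is added to $y$.*

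*Proof.* Group indices into classes of parallel vectors. We use induction on $n$, starting with $F=1$ for $n=0$.

Suppose a class contains some $i\in A$ and some $i'\notin A$, with $(a_i,b_i)=t(a_{i'},b_{i'})$. Removing both indices preserves the hypothesis with $n-1$ in place of $n$. Multiply the resulting form by $y_i-ty_{i'}$.

Otherwise every class lies entirely inside or outside $A$. Let $\ell$ be the largest class size and $g=\min(n,\ell)$. Classes inside $A$ have at most $g$ elements. We can also select $n+g$ indices outside $A$ with at most $g$ from each class:

- If $\ell\le n$, any selection works, and $|I|-n\ge n+\ell$ indices are available.
- If $\ell>n$, a largest class lies outside $A$. Take $n$ indices from it and $n$ of the other $|I|-n-\ell\ge n$ outside indices.

List $A$ class by class and deal it cyclically into $g$ blocks. Deal the selected outside indices in the same way, again starting with the first block. A block with $m$ indices from $A$ receives $m+1$ outside indices, and no two of its vectors are parallel.

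For each block, take the $(2m+1)\times(2m+1)$ determinant with rows

$$
\big(a_i^m,\ a_i^{m-1}b_i,\dots,b_i^m,\ \ a_i^{m-1}y_i,\ a_i^{m-2}b_iy_i,\dots,b_i^{m-1}y_i\big).
$$

It is a multilinear form of degree $m$. Adding a combination of $(a_i)$ and $(b_i)$ to $y$ adds combinations of the first $m+1$ columns to the last $m$, so the determinant is unchanged. By Laplace expansion, the coefficient on any product of $m$ distinct variables is, up to sign, a product of two homogeneous Vandermonde determinants $\prod(a_ib_{i'}-a_{i'}b_i)$. These are nonzero. The product of the block determinants is the required $F$. $\square$

**Sufficiency of (a) and (b).** Suppose the two data distributions coincide. Then at some $x$ with $w(x(\beta-\tilde\beta))\ge2K+1$, there are share distributions $\mu$ on $V_a$ and $\nu$ on $V_b$ with equal moments up to order $2K+1$.

Since $J>2K$, the representations $s=\gamma a+e$ under $\mu$ and $s=\gamma b+e$ under $\nu$ are unique. Let $k\le K$ be the largest value of $\|e\|_0$ that has positive probability under either distribution. By symmetry, assume that under $\nu$ the support of $e$ equals a particular $k$-element set $A$ with positive probability.

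Add an auxiliary index $\diamond$ with $(a_\diamond,b_\diamond)=(0,1)$, which is parallel to no other vector. The largest parallel class has size

$$
J-w(x(\beta-\tilde\beta))\le(J+1)-2(k+1).
$$

Apply Lemma 2 to $A\cup\{\diamond\}$. Write the resulting form as $F(t,s)=tU(s)+Q(s)$, where $t$ is the auxiliary variable. The forms $U$ and $Q$ are multilinear of degrees $k$ and $k+1$. Hence $Q=0$ on $Z_k$, and $U(e)\ne0$ whenever $e$ has support $A$. For $e\in Z_k$, invariance gives

$$
F(t,\gamma a+e)=tU(e),\qquad F(t,\gamma b+e)=(t-\gamma)U(e).
$$

It follows that

$$
Q(s)U(s)=
\begin{cases}
0&\mu\text{-almost surely},\\
-\gamma\,U(e)^2&\nu\text{-almost surely}.
\end{cases}
$$

This polynomial has degree $2k+1\le2K+1$. Its mean is zero under $\mu$ and strictly negative under $\nu$, a contradiction.

**Necessity of (a).** If (a) fails, then almost surely $X(\beta-\tilde\beta)=c\mathbf 1+\tilde\eta-\eta$, with $c$ and $\eta,\tilde\eta\in Z_K$ measurable in $X$. The pairs $(\beta,\eta)$ and $(\tilde\beta,c\mathbf 1+\tilde\eta)$ give identical shares.

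**Necessity of (b).** Let $1\le N\le2K$. For every $x$, we show that some finitely supported distributions on $V_a$ and $V_b$, both concentrated on $\sum_js_j=1/2$, have equal moments of degree $2K$. Their lower moments then agree as well.

Suppose no such distributions exist. The convex hulls of the two sets of degree-$2K$ monomial vectors are then disjoint. They can be separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). Homogenizing its constant term with $(2\sum_js_j)^{2K}$ gives a form $p$ of degree $2K$ such that

$$
p\ge0\text{ on }V_a,\qquad p\le0\text{ on }V_b,\qquad p\not\equiv0\text{ on }V_a\cup V_b. \tag{6}
$$

Let $D_a$ and $D_b$ be directional derivatives along $a$ and $b$. We prove by induction on $i$ that

$$
D_a^ip=D_b^ip=0\quad\text{on }Z_K. \tag{7}
$$

Taylor's formula then gives $p=0$ on $V_a\cup V_b$, contradicting (6).

For $i=0$, every nonnegative $e\in Z_K$ lies in the closures of both $V_a$ and $V_b$, so $p(e)=0$. A polynomial that vanishes on an orthant of $\mathbb R^A$ vanishes on $\mathbb R^A$, which gives (7).

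Now let $i\ge1$, assume (7) at all lower orders, and put $f=D_a^ip$ and $g=D_b^ip$. For nonnegative $e\in Z_K$,

$$
0\le p(\gamma a+e)=\gamma^if(e)/i!+O(\gamma^{i+1})\qquad(\gamma\downarrow0).
$$

Thus $f(e)\ge0$, and similarly $g(e)\le0$. Both $f$ and $g$ vanish on $Z_{K-1}$. Indeed, every coordinate line through a point of $Z_{K-1}$ stays in $Z_K$, where $D_a^{i-1}p$ and $D_b^{i-1}p$ vanish.

For each $K$-element set $A$, the restrictions of $f$ and $g$ to $\mathbb R^A$ are therefore divisible by $y^A$. If $i>K$, their degree is below $K$, so they vanish. If $i\le K$, write them as $y^Af_A$ and $y^Ag_A$. The forms $f_A$ and $g_A$ have degree $K-i$, and $f_A\ge0\ge g_A$ on the closed nonnegative orthant.

Take a nonnegative $e$ whose support $B$ has $K-i$ elements. A partial derivative $\partial_{j_1}\cdots\partial_{j_i}f(e)$ depends only on the restriction of $f$ to the coordinates $B\cup\{j_1,\dots,j_i\}$. It is zero unless that set has $K$ elements. The same holds for $g$. Hence

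$$
D_b^if(e)=i!\,e^B\sum_{\substack{A\supset B\\|A|=K}}b^{A\setminus B}f_A(e)\ \ge0,
\qquad
D_a^ig(e)=i!\,e^B\sum_{\substack{A\supset B\\|A|=K}}a^{A\setminus B}g_A(e)\ \le0.
$$

Both expressions equal $D_a^iD_b^ip(e)$, so every summand is zero. Thus $f_A$ and $g_A$ vanish on each coordinate subspace of $\mathbb R^A$ of dimension $K-i$. Every monomial of degree $K-i$ involves at most $K-i$ variables, so $f_A=g_A=0$. This proves (7).

It remains to choose the two distributions measurably in $x$. Carathéodory's theorem bounds their numbers of atoms. The tuples consisting of $x$, shock atoms, and weights that solve the moment equations form a closed subset of a Euclidean space. This set has a nonempty section at each $x$, so it admits a Borel selection. $\square$

### A.4 Proof of Theorem 3 (random coefficients)

Fix a regular $x$ and any $\eta$. Put $c=e^{\bar\xi}$, $a_j=e^{x_j^\top\beta+\eta_j}$, $\zeta\sim\mathcal N(0,\Omega)$, and $D=\sum_ka_ke^{\zeta_k}$. Then

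$$
s_j(c)=\mathbb E\left[\frac{c\,a_je^{\zeta_j}}{1+cD}\right].
$$

**Lemma 3.** *No nonzero polynomial vanishes at $(s_1(c),\dots,s_J(c))$ for all $c>0$.*

*Proof.* Let $m_{j,n}=\mathbb E[a_je^{\zeta_j}D^{n-1}]$ and $\kappa=\Omega_{**}/2>0$.

*Step 1: growth of the coefficients.* Expanding $D^n$ gives

$$
m_{j,n+1}=a_j\sum_{k_1,\dots,k_n}a_{k_1}\cdots a_{k_n}\exp\Big\{\tfrac12\operatorname{Var}\Big(\zeta_j+\sum_i\zeta_{k_i}\Big)\Big\}.
$$

In particular, $m_{j,n}\le(\sum_ka_k)^ne^{\kappa n^2}$. By regularity and Cauchy–Schwarz,

$$
\delta=\Omega_{**}-\max_{(k,k')\ne(*,*)}\Omega_{kk'}>0.
$$

Compare a term in which $l$ of the indices differ from $*$ with the term in which none does. Its variance exceeds that of the latter by at most

$$
4l\,\Omega_{**}-\delta\{n^2-(n-l)^2\}\le4l\,\Omega_{**}-\delta nl.
$$

The ratio of the whole sum to the latter term therefore lies between $1$ and $(1+Ce^{-\delta n/2})^n$, which tends to one. Hence

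$$
m_{j,n+1}\sim a_ja_*^n\exp\{\kappa n^2+n\Omega_{j*}+\Omega_{jj}/2\}.
$$

For each fixed $k\ge0$, this gives

$$
m_{j,n-k}=\exp\{\kappa n^2+n\rho_{j,k}+O(1)\},
\qquad
\rho_{j,k}=\log a_*+\Omega_{j*}-(k+1)\Omega_{**}. \tag{8}
$$

By regularity, the numbers $\rho_{j,k}$ are pairwise distinct. They tend to $-\infty$ as $k\to\infty$.

*Step 2: formal series.* Expanding $1/(1+cD)$ to any finite order shows that $s_j(c)$ has asymptotic series $-M_j(-c)$ as $c\downarrow0$, where $M_j(c)=\sum_{n\ge1}m_{j,n}c^n$. A polynomial relation among the $s_j$ thus gives one among the formal series $M_j$.

Let $P$ be a nonzero polynomial of least degree with $P(M)=0$. Write $(\partial_jP)(M)=\sum_{k\ge0}z_{j,k}c^k$. By minimality, some $z_{j,k}$ is nonzero. Among such pairs $(j,k)$, exactly one maximizes $\rho_{j,k}$. Denote the maximum by $\bar\rho$.

*Step 3: a dominant term.* The coefficient of $c^n$ in $P(M)$ is a linear combination of products $m_{j_1,n_1}\cdots m_{j_l,n_l}$ with $\sum_in_i=n$ and $l\le\deg P$. The number of products is polynomial in $n$. At most one $n_i$ exceeds $n/2$, and if none does, then $\sum_in_i^2\le n^2/2$. Collecting the products with a large index gives

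$$
0=\sum_j\sum_{0\le k<n/2}z_{j,k}\,m_{j,n-k}+O\big(e^{\kappa n^2/2+Cn}\big). \tag{9}
$$

The same count gives $|z_{j,k}|\le e^{\kappa k^2+C(k+1)}$. For $k<n/2$ we have $k^2+(n-k)^2\le n^2-kn$. The terms of (9) with $k\ge k_1$ therefore have total absolute value at most

$$
\exp\{\kappa n^2+(C'-\kappa k_1)n\},
$$

where $C'$ does not depend on $k_1$.

Fix $k_1$ larger than the maximizing $k$ and such that $C'-\kappa k_1<\bar\rho$. Divide (9) by $\exp\{\kappa n^2+\bar\rho n\}$. By (8), one term stays bounded away from zero, while the sum of all the others tends to zero. This is a contradiction. $\square$

Part (i) follows from Lemma 3 and (2). For (ii) and (iii), take any $\lambda\ne0$. Then $\lambda^\top\pi_{\theta_0}$ is a nonzero polynomial in $s$. Given $(x,\eta)$, it is real analytic in $c>0$, and by Lemma 3 it is not identically zero. Its zeros are countable, so they have probability zero under a nonatomic distribution. Thus $\lambda^\top\Gamma_{\theta_0}(x)\lambda>0$, and Lemma 1 applies. $\square$

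### A.5 Proof of Theorem 4 (size of the identified set)

We use three classical facts.

1. A function that is real analytic near a compact convex body in $\mathbb R^m$ has polynomial approximations of degree $n$ with uniform error at most $C\rho^n$, for some $\rho<1$ (Siciak, 1981).
2. A degree-$n$ polynomial bounded by one on a fixed cube is bounded by $M^n$ on a fixed bounded set, with $M$ independent of the polynomial (Chebyshev's growth inequality).
3. A nonnegative function that is real analytic near a compact box, and vanishes somewhere in it, is bounded below on the box by a positive multiple of a power of the distance to its zero set there (the Łojasiewicz inequality; Bierstone and Milman, 1988, Section 6).

The share map is real analytic in $(\xi,\theta)$. To see this, integrate over the nondegenerate coordinates of $Rv$, so that $R$ enters only the normal density. The logit kernel stays bounded when $\xi$ and $\beta$ have small imaginary parts. The Jacobian in $\xi$ is positive definite, so the demand inverse is real analytic too. Hence

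$$
\Psi(s,x,\theta)=\sum_{G\in\mathcal G}P_G\big(\xi(s,x,\theta)\big)^2
$$

is real analytic in $(s,\theta)$. By (4), it vanishes exactly when $\xi(s,x,\theta)\in\Xi_K$.

Let $u(s)=\prod_{j=0}^Js_j$. The true shares satisfy $u(s)\ge2\epsilon$ for some $\epsilon>0$. The set $S=\{s\text{ in the simplex}:u(s)\ge\epsilon\}$ is a compact convex body inside the open simplex. Facts 1 and 2 give polynomials $p_n(s;x,\theta)$ of degree at most $n$ in $s$ such that, for $n\ge1$,

$$
|p_n-\Psi|\le C\rho^n\text{ on }S,\qquad |p_n|\le M^n\text{ on the simplex}.
$$

These bounds are uniform over $\theta\in\mathcal B$ and the finite support of $X$. Choose a positive integer $\ell$ with $M\{(1-2\epsilon)/(1-\epsilon)\}^\ell\le\rho$, and define

$$
W_n=p_n-C\rho^n-M^n\Big(\frac{1-u(s)}{1-\epsilon}\Big)^{\ell n}.
$$

This polynomial is nonpositive at every share vector that is sparse under $\theta$. On $S$, this follows from $\Psi=0$. Outside $S$, the last term subtracts at least $M^n$. At the true shares, $W_n\ge\Psi-(2C+1)\rho^n$.

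Take $n=\lfloor N/((J+1)\ell)\rfloor$, so that $W_n$ has degree at most $N$ in $s$. For $\theta\in\Theta_N\cap\mathcal B$, equality of moments gives $\mathbb E[W_n\mid X]\le0$ under the truth. Therefore

$$
\Phi(\theta):=\mathbb E\,\Psi(s,X,\theta)\le(2C+1)\rho^n.
$$

The function $\Phi$ is real analytic because the true shares lie in a compact subset of the open simplex. Its zero set is $\Theta_\infty$. Fact 3 gives the stated bound whenever $n\ge1$, and enlarging the constant covers the remaining values of $N$. $\square$
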